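# A Short Proof That Multiple Grouping Screens Consistently

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple Grouping (MuG), due to Vats, screens variables in sparse linear regression by intersecting the group Lasso supports obtained from $K$ groupings. We give a short, self-contained proof of its consistency theorem. The proof bounds the noise once, one coordinate at a time, before any group is formed. For a fixed maximum group size, this gives failure probability at most $p^{-2}$ with $p$ variables, for every $K$ and every data-dependent choice of groupings. One further use of Markov's inequality handles growing group sizes. The original statement leaves a constant and a sample size requirement unspecified. We make both explicit, and show that the statement is false if the sample size is unrestricted.

**Index Terms:** Screening, Multiple Grouping, Group Lasso, High-Dimensional Consistency

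## I. Introduction

Let $X\in\mathbb R^{n\times p}$ be a fixed matrix with $p>n$, and suppose we observe
$$y=X\beta^*+w,\qquad w\sim\mathcal N(0,\sigma^2I).\tag{1}$$
The vector $\beta^*$ is unknown, and its support $S^*\subseteq V=\{1,\dots,p\}$ has $k$ elements. In applications such as gene expression analysis, a useful first step is to replace $V$ by a short list $\overline S$ that still contains $S^*$. This step is called *screening*.

The MuG algorithm of Vats [1] starts from a list produced by the Lasso [2]. It then runs the group Lasso [3] on $K$ partitions of $V$ into groups of size at most $m$, and keeps the variables that survive every round. Theorem 1 of [1] asserts that, under four assumptions recalled in Section III,
$$|\overline S|\le n\qquad\text{and}\qquad P(S^*\subseteq\overline S)\ge1-\frac{c\,(K+1)}{(p/m)^2}\tag{2}$$
for a constant $c$. This paper gives an elementary proof of (2).

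### A. Main Contributions

**One Event for All Groupings:** The noise affects a group through the root mean square of the corresponding entries of $X^Tw$. A root mean square never exceeds the largest absolute entry, so a bound on $\|X^Tw\|_\infty$ controls every partition at once. For fixed $m$, the only probabilistic input is the tail of a scalar Gaussian. The proof needs no concentration inequality for groups and no union bound over rounds. It also removes $K$ from (2).

**Explicit Conditions:** We specify the sample size and the constant in the signal strength assumption. We also obtain a constant independent of $m$ under the hypotheses of the result quoted in the original proof. Two counterexamples, which play no part in the proof, explain these qualifications.

### B. Related Work

The proof in [1] quotes a support size bound from Liu and Zhang [4] and an error bound from Negahban, Ravikumar, Wainwright and Yu [5, Corollary 4]. The latter rests on their general theorem for decomposable regularizers and on a concentration bound for each group. The failure probabilities of the rounds are then added. Since the error bound concerns a prescribed partition, this argument does not cover the adaptive groupings of [1], which depend on $w$.

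A more direct route goes through Lounici, Pontil, van de Geer and Tsybakov [6, Lemma 3.1 and Theorem 3.1] or van de Geer [7, Theorem 4.1 and Section 5.2]. These are the closest arguments we know. They also fix the partition and control its groups by chi-square deviation inequalities, so applying them to MuG again requires a union bound over rounds.

The deterministic ingredients below are standard, and we prove them in full. The error estimate is the cone argument of [8], [6], [5], started from first-order optimality as in [7, Lemma 8.1]. Deducing screening from an error estimate is classical [9]. Lemma 1 is the result of [4], and its proof adapts the Lasso argument in [10, Lemma 14]. The fact that structured norms dominate the $\ell_1$ norm, and so have smaller dual norms, is noted in [7, Section 7]. Our contribution is to use that comparison to treat all rounds of MuG together. Huang and Zhang [11] observed earlier that uneven group sizes can harm the group Lasso, and our second counterexample is an effect of this kind.

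### C. Paper Organization

- Section II recalls the algorithm and bounds the size of its output.
- Section III states the consistency theorem and compares it with [1].
- Section IV presents the counterexamples.
- Section V records extensions, and Section VI concludes.
- Appendix A proves the theorem. Appendices B and C verify the counterexamples.

## II. Overview of MuG Using Group Lasso

### A. Tuning-Free Screening

A *grouping* $\mathcal G$ is a partition of $V$ into nonempty groups of size at most $m$. For $\lambda>0$, the group Lasso minimizes
$$\frac1{2n}\|y-X\beta\|_2^2+\lambda\|\beta\|_{\mathcal G,2},\qquad\text{where }\ \|\beta\|_{\mathcal G,2}=\sum_{G\in\mathcal G}\sqrt{|G|}\,\|\beta_G\|_2.\tag{3}$$
A group $G$ is *active* if $\beta_G\ne0$. For a grouping $\mathcal G^i$, let $\widehat\beta^i(\lambda)$ be the minimizer. If there are several, we take one with the fewest active groups. As in [1, Fig. 1], the selected set $\widehat S^i(\lambda)$ is the union of the active groups.

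**Lemma 1.** *The vectors $X_G\widehat\beta^i_G(\lambda)$, with $G$ active, are linearly independent. In particular, at most $n$ groups are active.*

*Proof.* Write $\widehat\beta=\widehat\beta^i(\lambda)$, and suppose $\sum c_GX_G\widehat\beta_G=0$ is a nontrivial relation over the active groups. After multiplying by a nonzero scalar, we may assume that $\sum c_G\sqrt{|G|}\,\|\widehat\beta_G\|_2\ge0$ and $\max_Gc_G=1$. The vector with blocks $(1-c_G)\widehat\beta_G$ then has the same fit, no larger penalty, and fewer active groups. This is a contradiction. ∎

> **Algorithm 1** (Algorithm 2 of [1]). For $i=0,1,\dots,K$:
> - Choose a grouping $\mathcal G^i$ with more than $n$ groups. For $i=0$, use singletons.
> - Choose $\lambda_i$ so that $n$ groups are active. If this is impossible, maximize the number of active groups.
>
> Return $\overline S=\bigcap_{i=0}^K\widehat S^i(\lambda_i)$.

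By Lemma 1, $\lambda_i$ maximizes the number of active groups in either case.

### B. Choosing the Groupings

Two rules are proposed in [1]. The *random rule* draws $\mathcal G^i$ independently of the data. The *adaptive rule* gives each surviving variable its own group, fills these groups with discarded variables chosen uniformly at random, and partitions the remaining variables at random.

## III. High-Dimensional Consistency

Put $\rho=\sqrt{m/n}+\sqrt{3\log p/n}$ and $\beta_{\min}=\min_{j\in S^*}|\beta_j^*|$. The assumptions of [1], with positive constants $\tau_1,\tau_2,\tau$, are the following.

**(A1)** $\|X_j\|_2^2=n$ for all $j\in V$.

**(A2)** $\|X\xi\|_2^2/n\ge\tau_1\|\xi\|_2^2-\tau_2\rho^2\|\xi\|_{\mathcal G,2}^2$ for all $\xi\in\mathbb R^p$ and all groupings $\mathcal G$.

**(A3)** $\displaystyle\beta_{\min}>\frac{8\sigma\sqrt k}{\tau}\left(\sqrt{\frac mn}+\sqrt{\frac{\log p}{n}}\right)$.

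**(A4)** $\widehat S^i(\lambda')\subseteq\widehat S^i(\lambda)$ in every round $i$, whenever $\lambda\le\lambda'$.

No value of $\tau$ is given in [1]. We express it through the restricted curvature
$$\kappa=\tau_1-16\,\tau_2\,km\rho^2.$$

**Theorem 1 (Consistency of MuG).** *Assume (A1)–(A4), and let $n$ be large enough that $\kappa>0$. Then $|\overline S|\le n$, and the following hold.*

*(a) If $\tau\le\kappa/\sqrt m$, then for every $K$ and every rule for choosing the groupings,*
$$P(S^*\subseteq\overline S)\ge1-p^{-2}.$$

*(b) Suppose there are numbers $L\ge1$ and $m_i\le m$ such that every group $G$ that can occur in round $i$ satisfies*
$$|G|\le m_i\qquad\text{and}\qquad\|X_G\|_{\mathrm{op}}^2\le L^2n\,|G|/m_i.\tag{4}$$
*Suppose also that each $\mathcal G^i$ is either independent of $w$ or drawn by the adaptive rule with groups of size $m_i$. If $\tau\le\kappa/L$, then*
$$P(S^*\subseteq\overline S)\ge1-(K+1)\,p^{-2}.$$

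*In both cases (2) holds with $c=1$, so $P(S^*\subseteq\overline S)\to1$ whenever $(K+1)/(p/m)^2\to0$.*

*Proof.* The argument is given in Appendix A. ∎

Probabilities are over $w$ and, in (b), also over any randomness in the groupings. The remarks below compare Theorem 1 with the statement in [1].

**Remark 1 (Assumption (A2)).** Some restriction on the sample size is unavoidable, by Proposition 1. It is mentioned only informally in [1, Remark 2]. The condition $\kappa>0$ is the usual way to turn (A2) into the restricted strong convexity required by [5], so the original proof uses it implicitly. Once $32\tau_2km\rho^2\le\tau_1$, we have $\kappa\ge\tau_1/2$.

**Remark 2 (Assumption (A3), fixed $m$).** The parameters declared to grow with $n$ in [1] are $p$, $k$ and $K$. In that regime, part (a) proves the theorem for all groupings with the constant $\tau=\tau_1/(2\sqrt m)$. It also makes the growth condition on $K$ unnecessary.

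**Remark 3 (Assumption (A3), growing $m$).** The discussion in [1, Remark 3] treats $\tau$ as independent of $m$. This comes from [5, Corollary 4], which concerns a fixed partition with $\|X_G\|_{\mathrm{op}}\le\sqrt n$. Its penalty is unweighted, and is proportional to that in (3) only when the groups have equal size. These hypotheses give (4) with $L=1$. Part (b) therefore recovers the bound with $\tau=\tau_1/2$, uniformly in $m$, in the setting of the original proof.

For arbitrary groups, (A1) gives (4) with $L=\sqrt m$. We do not claim a constant independent of $m$ in that generality, and Proposition 2 shows the obstruction.

**Remark 4 (Assumption (A4)).** We use (A4) only to pass from some value of $\lambda$ to $\lambda_i$. If each round instead keeps every variable selected anywhere on its path, as suggested in [1, Remark 4], both probability bounds hold without (A4).

## IV. Counterexamples

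### A. Sample Size $n$

Assumptions (A1)–(A4) alone do not imply (2), however small $\tau$ is.

**Proposition 1.** *Let $\tau_1=\tau_2=m=1$ and $\tau>0$. There is a sequence of problems satisfying (A1)–(A4), with $n\to\infty$ and $k\rho^2\le3+o(1)$, such that $P(S^*\subseteq\overline S)\le1/2$ for every $K$.*

The proof is in Appendix B. For these parameters, the condition $\kappa>0$ is thus sharp up to a constant factor.

### B. Size of the Groups $m$

The weight $\sqrt{|G|}$ puts a true variable in a large group at a disadvantage against singletons.

**Proposition 2.** *Let $\tau_1=1/128$, $\tau_2=108$, $0<\tau\le1$ and $m>81/\tau^2$. There is a sequence of problems with $n\to\infty$, $k=K=1$ and a nonrandom grouping $\mathcal G^1$, satisfying (A1)–(A3) and $\kappa\ge\tau_1/2$, such that with probability tending to one:*

*(i) the Lasso selects the true variable whenever it selects anything;*

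*(ii) the group Lasso selects the true variable for no $\lambda>0$.*

The proof is in Appendix C. On this event, the true variable obeys the monotonicity in (A4) in both rounds, which is the relaxed assumption proposed in [1, Remark 4]. The order $1/\sqrt m$ in Theorem 1(a) therefore cannot be improved under that relaxation, or for the variant in Remark 4. We do not assert that the other variables obey (A4) in this example.

## V. Extensions and Future Research

**Other Noise Distributions:** Part (a) uses only the marginal tails of $X^Tw$. If $P(|X_j^Tw|>t\sigma\sqrt n)\le2e^{-t^2/2}$ for all $j$ and all $t>0$, it holds with $2p^{-2}$ in place of $p^{-2}$.

**Monotone Paths:** Requiring (A4) for all variables and almost all $y$ is a strong restriction on $X$. We do not know whether this restriction, together with $\kappa\ge\tau_1/2$, permits a constant $\tau$ independent of $m$ for arbitrary groupings.

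## VI. Summary

For fixed $m$, the consistency of MuG follows from one deterministic inequality and a tail bound for $p$ scalar Gaussians. The resulting event does not involve the groupings, so it covers any number of adaptively chosen rounds. For growing $m$, the same inequality and one exponential moment recover the signal strength condition of [1] under (4).

## Appendix A: Proof of Theorem 1

Lemma 1, applied to round $0$, gives $|\overline S|\le n$. Let $g=X^Tw/(\sigma\sqrt n)$. By (A1), each $g_j$ is standard normal. The following lemma is deterministic.

**Lemma 2.** *Consider a round $i$ whose groups have size at most $\ell\le m$. Suppose that, for some $t>0$,*
$$\|g_G\|_2\le t\sqrt{|G|}\ \text{ for all }G\in\mathcal G^i,\qquad\text{and}\qquad3\sigma t\sqrt{k\ell/n}<\kappa\beta_{\min}.\tag{5}$$
*Then $S^*\subseteq\widehat S^i(\lambda_i)$.*

*Proof.* Take $\lambda=2\sigma t/\sqrt n$, $\widehat\beta=\widehat\beta^i(\lambda)$ and $\Delta=\widehat\beta-\beta^*$. Write $\|\Delta\|_{\mathcal G^i,2}=a+b$, where $a$ is the contribution of the at most $k$ groups that meet $S^*$. By Cauchy–Schwarz, $a\le\sqrt{k\ell}\,\|\Delta\|_2$.

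By optimality, $X^T(w-X\Delta)/n$ is a subgradient of $\lambda\|\cdot\|_{\mathcal G^i,2}$ at $\widehat\beta$. Evaluating the subgradient inequality at $\beta^*$ gives
$$\begin{aligned}\frac{\|X\Delta\|_2^2}{n}&\le\frac{\sigma}{\sqrt n}\langle g,\Delta\rangle+\lambda\big(\|\beta^*\|_{\mathcal G^i,2}-\|\widehat\beta\|_{\mathcal G^i,2}\big)\\&\le\frac\lambda2(a+b)+\lambda(a-b)=\frac\lambda2(3a-b).\end{aligned}$$
The second line uses (5) and the triangle inequality in each group. It follows that $a+b\le4a\le4\sqrt{km}\,\|\Delta\|_2$, so (A2) yields
$$\kappa\|\Delta\|_2^2\le\frac{\|X\Delta\|_2^2}{n}\le3\sigma t\sqrt{k\ell/n}\;\|\Delta\|_2.$$
By (5), $\|\Delta\|_2<\beta_{\min}$, and hence $S^*\subseteq\widehat S^i(\lambda)$. The selected sets are nested by (A4), and $\widehat S^i(\lambda_i)$ has the most groups, so it contains $\widehat S^i(\lambda)$. ∎

**Proof of (a).** Take $t=\sqrt{6\log p}$ and $\ell=m$. The second condition in (5) follows from (A3), because $\tau\le\kappa/\sqrt m$ and $3\sqrt6<8$. The first condition holds for every subset $G\subseteq V$ as soon as $\|g\|_\infty\le t$, and
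$$P(\|g\|_\infty>t)\le p\,e^{-t^2/2}=p^{-2}.$$
Outside this one event, Lemma 2 applies to all rounds. ∎

**Proof of (b).** Fix a round $i$, and take $\ell=m_i$ and $t^2=7+7L^2(\log p)/\ell$. The second condition in (5) follows from (A3), because $\tau\le\kappa/L$ and $3\sqrt7<8$.

Fix a group $G$ satisfying (4), and put $\nu=L^2|G|/\ell$. The covariance of $g_G$ has trace $|G|$ and eigenvalues at most $\nu$. Thus $\|g_G\|_2^2/\nu$ is distributed as $\sum_j\alpha_jZ_j^2$, where the $Z_j$ are independent standard normals, $0\le\alpha_j\le1$, and $\sum_j\alpha_j=|G|/\nu$. Since $Ee^{3Z_j^2/7}=\sqrt7$, Jensen's inequality gives $Ee^{3\alpha_jZ_j^2/7}\le7^{\alpha_j/2}$. By Markov's inequality,
$$P\big(\|g_G\|_2^2>t^2|G|\big)\le\big(\sqrt7\,e^{-3}\big)^{|G|/\nu}p^{-3}\le p^{-3}.\tag{6}$$

It now suffices to find nonrandom numbers $q_G\ge P(G\in\mathcal G^i\mid w)$ with $\sum_Gq_G\le p$. Then (6) shows that (5) fails in round $i$ with probability at most $p^{-2}$, and summing over the rounds proves (b).

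If $\mathcal G^i$ is independent of $w$, take $q_G=P(G\in\mathcal G^i)$. For the adaptive rule, condition on $w$ and the earlier rounds. Any possible group consists of some variable $v$ and $\ell-1$ discarded partners. All such choices of partners for $v$ are equally likely and mutually exclusive, so we may take $q_G=\binom{p-n-1}{\ell-1}^{-1}$ for each $G$ of size $\ell$. There are more than $n$ groups, so $p\ge\ell(n+1)$ and
$$\sum_Gq_G\le\frac p\ell\prod_{j=1}^{\ell-1}\Big(1+\frac n{p-n-j}\Big)\le\frac p\ell\prod_{j=1}^{\ell-1}\Big(1+\frac1j\Big)=p.\qquad∎$$

## Appendix B: Proof of Proposition 1

Let $d\ge4$ be even, $B=\lfloor\log d\rfloor$, $n=Bd$ and $p=B(d+1)$. Let $X$ be block diagonal with $B$ blocks. The columns of each block are the $d+1$ vertices of a centered regular simplex in $\mathbb R^d$, scaled to length $\sqrt n$. The Gram matrix of a block, divided by $n$, is $(1+1/d)I-\mathbf 1\mathbf 1^T/d$. Hence
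$$\|X\xi\|_2^2/n\ge\|\xi\|_2^2-\|\xi\|_1^2/d.$$
Since $1/d\le\rho^2$, both (A1) and (A2) hold. Also $d\rho^2\to3$ as $d\to\infty$.

The Lasso separates over blocks, so we check (A4) in one block. Write the data of that block as $\sum_jv_jX_j$. The optimality conditions state that
$$v_j-\widehat\beta_j-z=\eta s_j,\qquad s_j\in\partial|\widehat\beta_j|,\qquad\sum_js_j=0,$$
where $\eta=\lambda d/(d+1)$ and $z$ is the mean of the numbers $v_j-\widehat\beta_j$. Thus $s_j$ is $(v_j-z)/\eta$ clipped to $[-1,1]$, and $j$ is selected exactly when $v_j\notin[z-\eta,z+\eta]$. Since $d+1$ is odd and the $s_j$ sum to zero, some $s_j$ lies in $(-1,1)$.

Moving both endpoints of the interval strictly to the right would decrease this $s_j$ and increase none, so the sum could not remain zero. The intervals of any two solutions are therefore nested. Their length increases with $\lambda$, which proves uniqueness and (A4) for every $y$.

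Finally, the vectors $-\gamma e_1$ and $\gamma(e_2+\dots+e_{d+1})$ give the same distribution of $y$. Both have $k\le d$, and both satisfy (A3) for large $\gamma$. By Lemma 1, $\overline S$ never contains all of $1,\dots,d+1$. One of the two supports is therefore retained with probability at most $1/2$. ∎

## Appendix C: Proof of Proposition 2

**Construction.** Fix a small $\delta>0$. Let $p=\lfloor e^{\delta n}\rfloor$ and $X_j=\sqrt n\,x_j$, where the $x_j$ are independent uniform unit vectors. Take $\sigma=1$ and $\beta^*=\gamma e_1$ with $\gamma=9\sqrt\delta/\tau$. Let $\mathcal G^1$ consist of $G=\{1,\dots,m\}$ and singletons. Then (A1) holds. For small $\delta$ and large $n$, so do (A3) and $\kappa\ge\tau_1/2$.

The estimates below hold with probability tending to one over $(X,w)$. By Fubini's theorem, we may then fix a suitable sequence of designs.

For an $n\times p$ matrix $Z$ with independent standard normal entries, [12, Theorem 1] states that, with probability at least $1-c'e^{-c''n}$ for universal constants $c',c''>0$,
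$$\|Zv\|_2/\sqrt n\ge\tfrac14\|v\|_2-9\sqrt{(\log p)/n}\,\|v\|_1\qquad\text{for all }v.$$
Realize $X$ by rescaling the columns of $Z$. For small $\delta$, the chi-square tail bound puts all scale factors in $[1/2,2]$, so
$$\|\xi\|_2/8\le\|X\xi\|_2/\sqrt n+18\sqrt{(\log p)/n}\,\|\xi\|_1.$$
Squaring and using $\|\xi\|_1\le\|\xi\|_{\mathcal G,2}$ gives (A2) with the stated constants.

**Correlations.** Write $\bar u=u/\|u\|_2$, $\theta=\gamma/\sqrt{1+\gamma^2}$ and $\mu=\sqrt{1-e^{-2\delta}}$. As $\delta\to0$, we have $\theta/\mu\to9/(\sqrt2\,\tau)$, so we may assume
$$\theta/\sqrt m<\mu<\theta.\tag{7}$$
By the law of large numbers, $\langle x_1,\bar y\rangle\to\theta$ and $\langle x_j,\bar y\rangle\to0$ for $2\le j\le m$.

Let $J$ be either $V\setminus\{1\}$ or $V\setminus G$, and put $h(u)=\max_{j\in J}|\langle x_j,u\rangle|$. For a fixed unit vector $u$ and fixed $s\in(0,1)$, the formula for the area of a spherical cap gives
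$$P(|\langle x_j,u\rangle|\ge s)=(1-s^2)^{n/2}e^{o(n)}.$$
The columns in $J$ are independent of $y$, so a union bound gives $h(\bar y)\le\mu+o(1)$. For $s<\mu$, the probability that $h(u)<s$ is doubly exponentially small in $n$. The sphere has an $\varepsilon$-net of size at most $(3/\varepsilon)^n$, and $h$ is 1-Lipschitz. Hence $h\ge\mu-o(1)$ on the whole sphere.

**Residuals.** Let $\widehat\beta$ solve the Lasso restricted to the columns in $J$, with fit $f=X\widehat\beta$ and residual $r=y-f$. We claim that, uniformly in $\lambda$,
$$\|\bar r-\bar y\|_2=o(1),\qquad\text{and hence}\qquad h(\bar r)=\mu+o(1).\tag{8}$$
This is clear if $\widehat\beta=0$. Otherwise, optimality gives $h(r)=\lambda\sqrt n$ and $\langle f,r\rangle=\sqrt n\|\widehat\beta\|_1h(r)$. Also $0<\langle f,y\rangle\le\sqrt n\|\widehat\beta\|_1h(y)$. With $\omega=\langle\bar r,\bar y\rangle$,
$$\langle f,\bar r\rangle=\omega\|y\|_2-\|r\|_2\le\omega\|y\|_2-\omega^2\|r\|_2=\omega\langle f,\bar y\rangle.$$
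Thus $\omega\ge h(\bar r)/h(\bar y)\ge1-o(1)$, which proves (8).

**Conclusion.** A nonzero Lasso solution that omits variable $1$ solves the restricted problem with $J=V\setminus\{1\}$. Then (7) and (8) give $|\langle x_1,r\rangle|>h(r)=\lambda\sqrt n$, contradicting optimality. This proves (i).

For $J=V\setminus G$, the same equations give
$$\|X_G^Tr\|_2/\sqrt{nm}<h(r)\le\lambda\sqrt n.$$
The restricted solution therefore satisfies the optimality conditions of (3), with strict inequality at $G$. All minimizers of (3) have the same residual, so $G$ is inactive in each of them. This proves (ii). ∎
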